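\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ret}{\mathcal{R}}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title{Norm retrieval below redundancy two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C15}
\keywords{Norm retrieval, phase retrieval, frames, Gabor frames, Pauli problem}

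\begin{abstract}
A family of projections yields norm retrieval whenever the identity lies in its span. We prove a structure theorem for arbitrary finite families of real or complex subspaces which shows that every other way of retrieving the norm comes from subfamilies of redundancy essentially two or more. In particular, a full spark frame of at most $2N-2$ vectors in $\RR^N$, or $2N-1$ vectors in $\CC^N$, yields norm retrieval if and only if the identity is in the span of its projections. The real bound is best possible. We also obtain an all-or-nothing theorem for generic projections, a dimension-free stable version, and a description of all observables determined by the position and momentum distributions of a wave function. Finally, a lattice Gabor frame of redundancy less than two yields norm retrieval if and only if it is tight.
\end{abstract}

\maketitle

\section{Introduction}

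In phase retrieval one is given the moduli of the frame coefficients of a signal \cite{BCE}, or the norms of its projections onto subspaces \cite{CCPW}, and asked for the signal up to a unimodular factor. Bahmanpour, Cahill, Casazza, Jasper and Woodland \cite{BCCJW} introduced {\it norm retrieval}, in which only the norm is required. They showed that this property decides whether phase retrieval passes to orthogonal complements, and that a frame yields phase retrieval exactly when all of its invertible images yield norm retrieval.

There are two evident ways to retrieve a norm. One is to recover the whole signal. The other is linear: if $I=\sum a_iP_i$, then $\norm{x}^2=\sum a_i\norm{P_ix}^2$. It was proved in \cite{BCCJW} that norm retrieval in dimension $N$ must be linear when the ranks of the projections add up to $N$, and that this is false for $2N-1$ vectors in $\RR^N$. Later work characterized real norm retrieval by a condition on all partitions of the frame \cite{HF,CGJT} or on all signals \cite{CC}, proved that it is not a dense property when the total rank is below $2N-1$ \cite{ACHR,TH}, and classified it for two subspaces and for $N$ independent hyperplanes \cite{TH}. These results do not say when norm retrieval forces the identity into the span.

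Our main result, Theorem \ref{main}, applies to every finite family of subspaces of $\RR^N$ or $\CC^N$, with no general position hypothesis. Every quadratic form determined by the measurements is a linear combination of the measurements plus forms determined by certain canonical subfamilies. Such a subfamily, if it spans $r$ dimensions, has total rank at least $2r-1$ in the real case and $2r$ in the complex case. So a real frame cannot retrieve the norm nonlinearly unless some part of it has enough vectors for phase retrieval in its own span. The case of real full spark frames can also be deduced by combining \cite{HF} with a theorem of Saint-Donat \cite{SD} (see \cite{JP}): the quadrics through at most $2n$ points in linearly general position in $\mathbb{P}^n$ are spanned by products of linear forms.

We then prove that retrieval is linear in four further settings. For generic projections it stays linear until phase retrieval itself occurs, apart from one value of the number of projections (Theorem \ref{generic}). In $\CC^N$ this reaches $4N-O(\log N)$ measurements. It is linear for any two orthonormal bases of $\CC^N$, and for position and momentum (Theorems \ref{twobases} and \ref{pauli}). Under a uniform form of redundancy less than two, no estimator of the energy beats the best linear one by more than a factor independent of the dimension (Theorem \ref{stable}). Lastly, Grohs and Liehr \cite{GL} proved that no lattice Gabor system in $L^2(\RR)$ yields phase retrieval. We show that below redundancy two a Gabor frame, whatever its window, does not even yield norm retrieval unless it is tight (Corollary \ref{gabor}).

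\section{Preliminaries}

Let $\HH$ be a real or complex Hilbert space and put $[M]=\{1,\dots,M\}$. The $W_i$ are nonzero subspaces with orthogonal projections $P_i$, and $W_S$ is the closed span of $\{W_i\}_{i\in S}$. Vectors are identified with the lines they span. Spans of self-adjoint operators are taken over $\RR$.

\begin{definition}
A bounded self-adjoint operator $G$ is \textbf{retrievable} from $\{W_i\}_{i\in S}$ if $\ip{Gx}{x}=\ip{Gy}{y}$ whenever $\norm{P_ix}=\norm{P_iy}$ for all $i\in S$. We write $\Ret(S)$ for the space of these operators.
\end{definition}

A family yields \textbf{norm retrieval} if $I$ is retrievable, and \textbf{phase retrieval} if every $G$ is. For invertible $T$, the vectors $\{T\varphi_i\}$ yield norm retrieval if and only if $(T^*T)^{-1}$ is retrievable from $\{\varphi_i\}$. So the retrievable operators decide norm retrieval for all invertible images of a frame at once.

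We say that $G$ is \textbf{supported} on $W$ if it vanishes on $W^\perp$, and that $u,v$ are \textbf{disjoint} on $S$ if for each $i\in S$ either $P_iu=0$ or $P_iv=0$.

\begin{lemma}\label{basic}
Let $G\in\Ret(S)$. Then $G$ is supported on $W_S$. If $\re\ip{P_iu}{v}=0$ for all $i\in S$, then $\re\ip{Gu}{v}=0$. If $u,v$ are disjoint on $S$, then $\ip{Gu}{v}=0$.
\end{lemma}

\begin{proof}
For the first statement, compare a vector with its projection onto $W_S$. The second follows by applying
\begin{equation}\label{polar}
\ip{G(u+v)}{u+v}-\ip{G(u-v)}{u-v}=4\re\ip{Gu}{v}
\end{equation}
to $G$ and to each $P_i$. For the third, apply the second to all scalar multiples of $v$.
\end{proof}

We will use two classical results on linear independence.

\begin{theorem}[Rado--Horn]\cite{Ho,R2}\label{rh}
A finite family of vectors can be partitioned into two linearly independent sets if and only if $|S|\le 2\dim\lspan S$ for every subfamily $S$.
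\end{theorem}

\begin{theorem}[Rado]\cite{R1}\label{rado}
Let $0\le s_i\le\dim W_i<\infty$ for $i\in[M]$. The largest dimension of $V_1+\dots+V_M$, over subspaces $V_i\subseteq W_i$ with $\dim V_i=s_i$, is
\[\min_{J\subseteq[M]}\Big(\dim W_J+\sum_{i\notin J}s_i\Big).\]
\end{theorem}

\section{Norm retrieval by projections and dense subfamilies}

For subspaces $\{W_i\}_{i=1}^M$ of $\RR^N$ or $\CC^N$ and $S\subseteq[M]$, put
\[f(S)=2\dim W_S-\sum_{i\in S}\dim W_i,\qquad \mu=\min_S f(S)\le f(\emptyset)=0.\]
The function $f$ is submodular: $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. In particular it has a largest minimizer.

\begin{definition}
In the real case, $S$ is \textbf{dense} if $f(S)\le1$, and a \textbf{core} is a maximal set with $f(S)\le\mu+1$. In the complex case, $S$ is \textbf{dense} if $f(S)\le 0$, and the only \textbf{core} is the largest minimizer of $f$.
\end{definition}

Every core is dense. Here is our main result.

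\begin{theorem}\label{main}
For every family of subspaces $\{W_i\}_{i=1}^M$ of $\RR^N$ or $\CC^N$,
\[\Ret([M])=\lspan\{P_i\}_{i=1}^M+\sum_{K\ \mathrm{a\ core}}\Ret(K).\]
\end{theorem}

A dense singleton is a line, and only multiples of its projection are retrievable from it. This gives the following.

\begin{corollary}\label{cor}
If no set of two or more indices is dense, then $\Ret([M])=\lspan\{P_i\}_{i=1}^M$, and the following are equivalent:
\begin{enumerate}
\item $\{W_i\}_{i=1}^M$ yields norm retrieval.
\item $I\in\lspan\{P_i\}_{i=1}^M$.
\end{enumerate}
This applies to full spark frames with $M\le2N-2$ in $\RR^N$ or $M\le 2N-1$ in $\CC^N$.
\end{corollary}

We first work with a finite family of unit vectors $\{\varphi_e\}_{e\in E}$ in $\RR^N$, writing $u\perp X$ when $u\perp\varphi_e$ for all $e\in X$. A \textbf{splitting} over $K\subseteq E$ is an ordered partition $(X,Y)$ of $E\setminus K$ into two sets, each linearly independent modulo $W_K$. We call $K$ \textbf{closed} if $f(K')>f(K)$ for all $K'\supsetneq K$.

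\begin{lemma}\label{exist}
If $f(K')\ge f(K)$ for all $K'\supseteq K$, there is a splitting over $K$. If $K$ is closed and $w\notin W_K$, there is a splitting $(X,Y)$ such that $X$ together with $w$ is independent modulo $W_K$.
\end{lemma}

\begin{proof}
If $S\subseteq E\setminus K$ has rank $r$ modulo $W_K$, then $f(K\cup S)-f(K)=2r-|S|$. Apply Theorem \ref{rh} in $\RR^N/W_K$. When $K$ is closed we have $|S|+1\le 2r$ for nonempty $S$, so we may first adjoin $w$.
\end{proof}

The next lemma is a variant of the reconfiguration theorem for disjoint matroid bases in \cite{HIKOS}. We give a different, algebraic proof.

\begin{lemma}\label{connected}
Any two splittings over a closed set $K$ are joined by a sequence of splittings in which each step moves one index to the other side.
\end{lemma}

\begin{proof}
Work modulo $W_K$. For $e\notin K$ put $\alpha_e=\varphi_e\oplus0$ and $\beta_e=0\oplus\varphi_e$, and let $t_e$ be an indeterminate. Expand
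\[\omega=\bigwedge_{e\notin K}(\alpha_e+t_e\beta_e)=\sum_{(X,Y)}\Big(\prod_{e\in Y}t_e\Big)\omega_{X,Y},\]
where $\omega_{X,Y}$ is the wedge of the $\alpha_e$ for $e\in X$ and the $\beta_e$ for $e\in Y$, in a fixed order of the indices. The nonzero terms are exactly those of the splittings. Let $\omega'$ be the part of the sum coming from one connected class.

We claim that $(\alpha_e+t_e\beta_e)\wedge\omega'=0$ for each $e$. Pair the partitions which differ only at $e$. The wedges of their two terms with $\alpha_e+t_e\beta_e$ are opposite. They are nonzero only if both partitions are splittings, and then both or neither occur in $\omega'$. This proves the claim. The factors of $\omega$ are independent over the field $\RR(t)$, and $\omega'$ has the same exterior degree as $\omega$. Hence $\omega'=\lambda\omega$ with $\lambda\in\RR(t)$.

Fix $e$ and write $\omega=\alpha_e\wedge\tau+t_e\beta_e\wedge\tau$, where $\tau$ does not involve $t_e$. As $K$ is closed, $\varphi_e\notin W_K$, and Lemma \ref{exist} with $w=\varphi_e$ shows that $\alpha_e\wedge\beta_e\wedge\tau\ne0$. So $\alpha_e\wedge\tau$ and $\beta_e\wedge\tau$ are independent over the field of rational functions in the other variables. Taking the corresponding coordinates of $\omega'$, we see that $\lambda$ and $t_e\lambda$ are both polynomials of degree at most one in $t_e$. Thus $\lambda$ does not involve $t_e$. So $\lambda$ is a nonzero constant, and every splitting occurs in $\omega'$.
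\end{proof}

If $(X,Y)$ is a splitting over $K$, then vectors $u\perp X$ and $v\perp Y$ can be given arbitrary projections onto $W_K$. So for any $x,y$ we can choose them so that $x'=u+v$ and $y'=u-v$ have the same projections onto $W_K$ as $x$ and $y$. We call $(x',y')$ an \textbf{extension} of $(x,y)$ from $K$. It satisfies
\begin{equation}\label{ext}
|\ip{x'}{\varphi_e}|=|\ip{y'}{\varphi_e}|\quad\text{for all }e\notin K.
\end{equation}

\begin{lemma}\label{local}
Let $K$ be closed and $G\in\Ret(E)$. There is $G_K\in\Ret(K)$ such that $\ip{Gu}{v}=\ip{G_Ku}{v}$ whenever $u\perp X$ and $v\perp Y$ for some splitting $(X,Y)$ over $K$. For every extension from $K$,
\begin{equation}\label{transfer}
\ip{G_Kx}{x}-\ip{G_Ky}{y}=\ip{Gx'}{x'}-\ip{Gy'}{y'}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a splitting and let $u\perp X$, $v\perp Y$. If $u$ or $v$ is also orthogonal to $W_K$, then they are disjoint on $E$ and $\ip{Gu}{v}=0$. So $\ip{Gu}{v}$ depends only on their projections onto $W_K$, and it defines a bilinear form on $W_K$.

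If $(X\cup\{e\},Y)$ and $(X,Y\cup\{e\})$ are both splittings, then both of their forms can be computed using $u\perp X\cup\{e\}$ and $v\perp Y\cup\{e\}$, so the forms agree. By Lemma \ref{connected} all splittings give the same form. It is symmetric, since the reverse of a splitting is a splitting. Let $G_K$ be the associated operator supported on $W_K$. Now \eqref{transfer} follows from \eqref{polar}, and together with \eqref{ext} it gives $G_K\in\Ret(K)$.
\end{proof}

\begin{proposition}\label{vectors}
Let $K_0$ be the largest minimizer of $f$ and assume $K_0\neq E$. Then the cores $K$ are closed and strictly contain $K_0$, and the sets $K\setminus K_0$ partition $E\setminus K_0$. For $G\in\Ret(E)$, the operator $G'=G-\sum_{K\ \mathrm{a\ core}}G_K$ is supported on $W_{K_0}$.
\end{proposition}

\begin{proof}
The cores and $K_0$ are closed by maximality. For a core $K$, submodularity gives $f(K\cup K_0)\le f(K)$, so $K\supseteq K_0$. Since $f(K_0\cup\{e\})\le\mu+1$, every index lies in a core and $K_0$ is not a core. If $K\ne K'$ are cores, then $f(K\cup K')\ge\mu+2$, so $f(K\cap K')\le\mu$ and $K\cap K'=K_0$.

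\emph{Claim:} If $(X,Y)$ is a splitting over $K_0$ and $u\perp K_0\cup X$, then $G'u=0$.

\emph{Proof of Claim:} As $Y$ is independent, $\RR^N$ is spanned by the vectors $v$ orthogonal to all but at most one of the $\varphi_e$, $e\in Y$. We show $\ip{G'u}{v}=0$ for such $v$. This is clear if $u,v$ are disjoint on $E$, because $G'\in\Ret(E)$. Otherwise there is $e\in Y$ with $v\perp Y\setminus\{e\}$ and $\ip{u}{\varphi_e}\neq0$. The last condition shows that $X\cup\{e\}$ is independent modulo $W_{K_0}$.

Let $K$ be the core containing $e$, and let $\rho=\dim (W_K/W_{K_0})$. Since $f(K)=\mu+1$, we have $|K\setminus K_0|=2\rho-1$. The sets $(X\cup\{e\})\cap K$ and $Y\cap K$ are independent modulo $W_{K_0}$ and their sizes add up to $2\rho$. So both are bases of $W_K/W_{K_0}$. It follows that $(X\setminus K,Y\setminus K)$ is a splitting over $K$, and $\ip{Gu}{v}=\ip{G_Ku}{v}$. On any other core $K'$ the vectors $u,v$ are disjoint, so $\ip{G_{K'}u}{v}=0$. The Claim follows.

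By Lemma \ref{exist}, the intersection of the spaces $W_{K_0\cup X}$ over all splittings is $W_{K_0}$. So the vectors $u$ in the Claim span $W_{K_0}^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The inclusion $\supseteq$ is clear. Let $G\in\Ret([M])$, and consider the real case first. Choose independent, uniformly distributed orthonormal bases $\{\varphi_e\}_{e\in E_i}$ of the $W_i$. Write $E_J=\bigsqcup_{i\in J}E_i$ and $E=E_{[M]}$. Then $G\in\Ret(E)$ and $f(E_J)=f(J)$. The maximum in Theorem \ref{rado} is attained off a proper algebraic subset of a product of Grassmannians. So almost surely, for every $S\subseteq E$,
\begin{equation}\label{dist}
f(S)=\min_J\big(2\dim W_J+2|S\setminus E_J|-|S|\big)=\min_J\big(f(J)+|S\,\triangle\,E_J|\big).
\end{equation}
Fix such bases. The vectors and the subspaces then have the same $\mu$, and $K_0=E_{J_0}$, where $J_0$ is the largest minimizer for the subspaces. If $J_0=[M]$ there is nothing to prove. Otherwise, \eqref{dist} shows that each core $K$ of the vectors is of one of two types.

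\emph{Type 1: $K=E_J$.} Here $f(J)=\mu+1$, and $G_K\in\Ret(J)$ by \eqref{ext} and \eqref{transfer}.

\emph{Type 2: $K=K_0\cup\{e\}$, and $K$ is not of Type 1.} Choose $u\in W_K\cap W_{K_0}^\perp$ with $\ip{u}{\varphi_e}=1$. It is disjoint on $K$ from every $v\perp\varphi_e$, so $G_Ku=a_e\varphi_e$ for some $a_e$. Hence $G_K-a_e\varphi_e\varphi_e^*$ is supported on $W_{K_0}$.

Let $E'$ be the set of indices $e$ arising in Type 2. Its complement is a union of sets $E_i$, and hence so is $E'$. By Proposition \ref{vectors},
\[G-\sum_{K\text{ of Type 1}}G_K=G_0+G_1,\qquad G_1=\sum_{e\in E'}a_e\varphi_e\varphi_e^*,\]
with $G_0$ supported on $W_{J_0}$. The left side is in $\Ret([M])$. Suppose that $x,y$ have the same measurements on $J_0$, and extend them from $K_0$. By \eqref{ext}, $x'$ and $y'$ have the same measurements on $[M]$ and $\ip{G_1x'}{x'}=\ip{G_1y'}{y'}$. Thus $\ip{G_0x}{x}=\ip{G_0y}{y}$. So $G_0\in\Ret(J_0)$, and therefore $G_1\in\Ret([M])$.

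Let $e\ne e'$ lie in the same $E_i\subseteq E'$, and put $K_1=K_0\cup\{e,e'\}$. Every set containing $K_1$ strictly contains a core, so it has $f\ge\mu+2$. Hence $f(K_1)=\mu+2$, the vectors $\varphi_e,\varphi_{e'}$ are independent modulo $W_{K_0}$, and there is a splitting over $K_1$. Choose $x,y\perp K_0$ whose inner products with $(\varphi_e,\varphi_{e'})$ are $(1,0)$ and $(0,1)$, and extend them from $K_1$. Then $\norm{P_jx'}=\norm{P_jy'}$ for all $j$, so
\[0=\ip{G_1x'}{x'}-\ip{G_1y'}{y'}=a_e-a_{e'}.\]
Thus $G_1\in\lspan\{P_i\}$. Each of $J_0$ and the sets $J$ of Type 1 lies in a core of the subspaces, so the real case is proved.

In the complex case, regard the $W_i$ as real subspaces of $\RR^{2N}$, as in \cite{CC}. This doubles $f$, so the only real core is the largest minimizer $J_0$. By the real case, some $G-\sum a_iP_i$ is retrievable from $J_0$.
\end{proof}

The real threshold cannot be improved. For $N\geq 3$, the example in \cite[Section 5]{BCCJW} gives $2N-1$ full spark vectors in $\RR^N$ which yield norm retrieval without the identity in their span. The complex threshold can be improved by at most one.

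\begin{example}\label{nine}
Let $J=\operatorname{diag}(1,1,1,-1)$ and take nine generic real vectors on the cone $\ip{J\varphi}{\varphi}=0$. They form a full spark frame for $\CC^4$. Their projections span the real symmetric matrices orthogonal to $J$, and $I$ is not among these. If $x,y$ have the same measurements, the real part of $xx^*-yy^*$ is a multiple of $J$. But it has at most two eigenvalues of each sign, so it is zero. Taking traces gives $\norm{x}=\norm{y}$.
\end{example}

Complex phase retrieval takes about $4N$ vectors, so one might expect the threshold to be near $4N$ in high dimensions. It is not.

\begin{example}\label{poly}
Let $N\ge6$ and let $\mathcal{P}_k$ denote the complex polynomials of degree at most $k$. For a polynomial $p$ write $a=p(\mathrm i)$, $b=p(-\mathrm i)$ and $p^*(z)=\overline{p(\bar z)}$. The space
\[\HH=\{p\in\mathcal P_{N+1}:p(\pm2\mathrm i)=a\pm b\}\]
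has dimension $N$. Take generic real $t_1,\dots,t_{2N+3}$ and set $\norm{p}^2=|a|^2+\sum|p(t_j)|^2$. The evaluations at the $t_j$ form a full spark frame. Their moduli determine $pp^*$, hence $a\bar b$ and $(a+b)\overline{(a-b)}$, hence $|ab|$ and $|a|^2-|b|^2$, and so $|a|^2$. Thus the frame yields norm retrieval.

Suppose the identity were in the span. By polarization there would be a linear functional $\ell$ on $\mathcal P_{2N+2}$ with $p(\mathrm i)\overline{q(\mathrm i)}=\ell(pq^*)$ for $p,q\in\HH$. Let $\Delta=(z^2+1)(z^2+4)$. Then $\ell(\Delta hq^*)=0$ for $h\in\mathcal P_{N-3}$ and $q\in\HH$. The products $hq^*$ span $\mathcal P_{2N-2}$: their span contains $\Delta\mathcal P_{2N-6}$, and a $q$ coprime to $\Delta$ gives all residues modulo $\Delta$. So $\ell$ is a combination of the evaluations at $\pm\mathrm i,\pm2\mathrm i$. Applied to $pp^*$, each of these is a traceless form in $(a,b)$, whereas $|a|^2$ is not traceless.
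\end{example}

\section{Norm retrieval by generic projections}

Example \ref{poly} is special. A generic family retrieves either everything or only its span. Put $n=2N-1$ in the real case and $n=4N-4$ in the complex case.

\begin{theorem}\label{generic}
Let $N\ge3$ and $M\neq n-1$. Fix ranks $1\le k_i\le N-1$, with $k_i\ge2$ in the real case. For almost every family $\{P_i\}_{i=1}^M$ of these ranks, either it yields phase retrieval or $\Ret([M])=\lspan\{P_i\}_{i=1}^M$.
\end{theorem}

Real frames of vectors are covered, for every $M$, by Corollary \ref{cor} and \cite{BCE}. Phase retrieval requires $2N-O(\log N)$ real or $4N-O(\log N)$ complex measurements \cite{HMW,WX}, so below these numbers the second alternative holds. The proof uses the determinantal approach of \cite{CEHV,WX}. The Cohen--Macaulay property is used for a similar purpose in \cite{JP}.

\begin{proof}
Let $\mathcal X$ be the variety of complex $N\times N$ matrices of rank at most two, taken symmetric in the real case. It has dimension $n$, it is Cohen--Macaulay, and its ideal is generated by cubics \cite{HE,Ku}. It is smooth off the matrices of rank at most one, which have dimension at most $n-2$. Put
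\[\mathcal Z=\{D\in\mathcal X:\Tr(P_iD)=0\text{ for all }i\}.\]
The projections of a given rank span all self-adjoint matrices. So for almost every $P_i$, its equation lowers by one the dimension of any given algebraic cone other than $\{0\}$. If $M\ge n$, then $\mathcal Z=\{0\}$ and the family yields phase retrieval, as is known \cite{CEHV,Ed,WX}. Assume $M\le n-2$, so that $\dim\mathcal Z=n-M$. We may also assume that the $W_i$ span the space, since otherwise they are almost surely independent and Corollary \ref{cor} applies. Call $D\in\mathcal Z$ \emph{good} if it has rank two and commutes with no $P_i$.

\emph{Claim 1:} Almost surely, the equations of $\mathcal Z$ have independent differentials on $\mathcal X$ at every good point.

\emph{Proof of Claim 1:} Let each $P_i$ range over the complex idempotents of rank $k_i$, symmetric in the real case. These form a smooth irreducible variety in which the orthogonal projections are Zariski dense. Its tangent vectors are $[A,P_i]$, with $A$ antisymmetric in the real case, and $\Tr([A,P_i]D)=\Tr(A[P_i,D])$. So at good points the equations define a submersion jointly in $D$ and the $P_i$. The claim follows by generic smoothness.

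\emph{Claim 2:} Almost surely, the equations of $\mathcal Z$ generate a prime ideal of $\CC[\mathcal X]$.

\emph{Proof of Claim 2:} Fix $P_i$, of rank $k$. A matrix $D\in\mathcal X$ which commutes with $P_i$ and satisfies $\Tr(P_iD)=0$ has two diagonal blocks, the first traceless. Their ranks are bounded by $(2,0)$, $(1,1)$ or $(0,2)$. These three sets have dimensions at most $2k-2$, $N-1$, $2(N-k)-1$ in the real case, and at most $4N-9$, $2N-3$, $4N-8$ in the complex case. All these numbers are at most $n-3$. After imposing the other $M-1$ equations, the dimension is at most $n-M-2$. The same bound holds for the points of $\mathcal Z$ of rank at most one. So the quotient of $\CC[\mathcal X]$ by the $M$ equations is Cohen--Macaulay and, by Claim 1, regular in codimension one. It is normal by Serre's criterion. Being graded with degree zero part $\CC$, it is a domain.

\emph{Claim 3:} Almost every family which fails phase retrieval has a good point which is self-adjoint and indefinite.

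\emph{Proof of Claim 3:} The families with such a point form a semialgebraic set, which differs from its closure by a null set. So it suffices to show that a spanning family which fails phase retrieval lies in this closure. There is $0\ne D=xx^*-yy^*\in\mathcal Z$. Since $\sum P_i$ is positive definite, $D$ is indefinite of rank two. Suppose $P_i$ commutes with $D$. As $\Tr(P_iD)=0$, either $W_i\subseteq\ker D$ or $W_i^\perp\subseteq\ker D$. In whichever subspace it is, rotate one vector of an orthonormal basis slightly towards a unit vector $z$ in the range of $D$ with $\ip{Dz}{z}=0$. This keeps $\Tr(P_iD)=0$ and destroys the commutation. Doing so for each such $i$ proves the claim.

Near the point given by Claim 3, the self-adjoint elements of $\mathcal Z$ form a totally real manifold of dimension $n-M$, by Claim 1. So they are Zariski dense in the irreducible variety $\mathcal Z$. Each has the form $xx^*-yy^*$, where $x,y$ have the same measurements. If $G$ is retrievable, the linear form $\Tr(GD)$ therefore vanishes on $\mathcal Z$. By Claim 2 it is a linear combination of the forms $\Tr(P_iD)$. Taking self-adjoint parts gives $G\in\lspan\{P_i\}$.
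\end{proof}

\section{Two orthonormal bases and the Pauli problem}

Two orthonormal bases have redundancy exactly two. In $\RR^N$ they generically yield phase retrieval. In $\CC^N$ no pair retrieves anything outside its span.

\begin{theorem}\label{twobases}
Let $\{P_s\}$ and $\{Q_t\}$ be orthogonal projections on $\CC^N$ with $\sum P_s=\sum Q_t=I$. Every operator retrievable from the two families together has the form $\sum\alpha_sP_s+\sum\beta_tQ_t$.
\end{theorem}

\begin{proof}
Let $G$ be retrievable. Write $u=\sum\xi_s$ and $v=\sum\eta_t$, with $\xi_s$ in the range of $P_s$ and $\eta_t$ in the range of $Q_t$, and put $F_{st}=\re\ip{\xi_s}{\eta_t}$. By Lemma \ref{basic}, $\re\ip{Gu}{v}=0$ whenever all row and column sums of $F$ vanish. In particular the real bilinear form $\re\ip{G\xi_s}{\eta_t}$ vanishes wherever $F_{st}$ does, so it equals $c_{st}F_{st}$ for a constant $c_{st}$. Thus $\re\ip{Gu}{v}=\sum c_{st}F_{st}$ for all $u,v$.

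Join $s$ to $t$ if $Q_tP_s\ne0$, and consider a chordless cycle in this bipartite graph. Put generic vectors $\xi_s,\eta_t$ at its vertices and zero elsewhere. If $s$ has neighbors $t,t'$ on the cycle, then $\ip{\xi_s}{\eta_t}$ and $\ip{\xi_s}{\eta_{t'}}$ are independent over $\RR$. So we can multiply each $\xi_s$ by a complex scalar to make $F$ alternate between $1$ and $-1$ around the cycle. As there are no chords, all other entries of $F$ vanish. Hence the alternating sum of $c$ around the cycle is zero. Cutting along chords gives the same for every cycle, so $c_{st}=\alpha_s+\beta_t$ on all edges for suitable real $\alpha_s,\beta_t$. The result follows.
\end{proof}

The continuous setting is different: there is a unitary $U$ on $L^2(\RR)$ for which $|\psi|$ and $|U\psi|$ determine $\psi$ up to phase \cite{LOPT}, so that every operator is retrievable. Pauli asked whether this happens for the Fourier transform, and it is well known that it does not. We can say exactly which expectation values are determined.

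\begin{theorem}\label{pauli}
For a bounded self-adjoint $G$ on $L^2(\RR)$, the following are equivalent:
\begin{enumerate}
\item $\ip{G\psi}{\psi}$ is determined by $|\psi|$ and $|\widehat\psi|$, for all $\psi\in L^2(\RR)$.
\item $G$ is the sum of a bounded multiplication operator and a bounded Fourier multiplier.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$ This is clear.

$(1)\Rightarrow(2)$ Let $T_a$ be translation by $a$ and $M_b$ multiplication by $e^{2\pi\mathrm ibx}$. Conjugation by these operators gives commuting maps $\tau_a$ and $\sigma_b$.

If $ab=1$, then $M_b$ and $T_a$ themselves commute. Let $p$ and $q$ be spectral projections of $M_b$ and $T_a$. Functions in the ranges of $pq$ and $(1-p)(1-q)$ have disjoint supports, and so do their Fourier transforms. By \eqref{polar}, $(1-p)(1-q)Gpq=0$. The same holds with $p$ or $q$ replaced by its complement, so $[[G,p],q]=0$. By the spectral theorem $[[G,M_b],T_a]=0$, that is,
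\begin{equation}\label{double}
(\sigma_b-1)(\tau_a-1)G=0.
\end{equation}

Write $G=\iint\eta(x,\xi)M_\xi T_x\,dx\,d\xi$, where the tempered distribution $\eta$ is the spreading function of $G$. Then \eqref{double} reads
\[(e^{2\pi\mathrm ibx}-1)(e^{-2\pi\mathrm ia\xi}-1)\eta=0.\]
Given $(x_0,\xi_0)$, choose $ab=1$ so that neither $bx_0$ nor $a\xi_0$ is a nonzero integer. Near this point the factor in front of $\eta$ is $x\xi$ times a smooth nonvanishing function. Hence $x\xi\eta=0$ everywhere, and so \eqref{double} holds for all $a$ and $b$.

Let $G_1$ be a weak operator cluster point of $\frac1{2r}\int_{-r}^r\tau_a(G)\,da$ as $r\to\infty$. It commutes with translations, so it is a Fourier multiplier. Each $G-\tau_a(G)$ commutes with all $M_b$. Hence so does $G-G_1$, which is therefore a multiplication operator.
\end{proof}

We have not settled the case lying between Corollary \ref{cor} and Example \ref{nine}.

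\begin{problem}
Does the conclusion of Theorem \ref{twobases} hold for two arbitrary bases of $\CC^N$?
\end{problem}

\section{Stable norm retrieval and Naimark complements}

Now let $\{\varphi_i\}_{i\in\mathcal I}$ be a countable Bessel sequence with bound $1$ in a real or complex Hilbert space of any dimension. For bounded self-adjoint $G$, put
\[\delta(G)=\sup\big\{|\ip{Gx}{x}-\ip{Gy}{y}|:\norm{x},\norm{y}\le1,\ |\ip{x}{\varphi_i}|=|\ip{y}{\varphi_i}|\text{ for all }i\big\}.\]
On the unit ball, the least worst-case error of an arbitrary estimator of $\ip{Gx}{x}$ from the measurements is $\delta(G)/2$. The linear estimator $\sum a_i|\ip{x}{\varphi_i}|^2$ has worst-case error $\norm{G-\sum a_i\varphi_i\varphi_i^*}$. We compare the two under a uniform version of redundancy less than two.

\begin{definition}
Let $0<\alpha\le1$. The sequence is \textbf{$(m,\alpha)$-sparse} if there are partitions $\mathcal I=A\sqcup B$, $A=\bigsqcup_{j=1}^mA_j$ and $B=\bigsqcup_{k=1}^mB_k$ such that each $A\cup B_k$ and each $B\cup A_j$ indexes a Riesz sequence with lower bound $\alpha$.
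\end{definition}

\begin{theorem}\label{stable}
If $\{\varphi_i\}_{i\in\mathcal I}$ is $(m,\alpha)$-sparse, then for every $G$ there is a bounded real sequence $\{a_i\}$ with
\[\Big\|G-\sum_{i\in\mathcal I}a_i\varphi_i\varphi_i^*\Big\|\le\frac{28m}{\alpha^2}\,\delta(G).\]
\end{theorem}

\begin{proof}
Write $\delta=\delta(G)$ and $x_i=\ip{x}{\varphi_i}$. By \eqref{polar},
\begin{equation}\label{small}
|\ip{Gu}{v}|\le\delta\norm{u}\norm{v}\quad\text{for disjoint }u,v.
\end{equation}
If $X$ indexes a Riesz sequence with lower bound $\alpha$ and $\xi\in\ell_2(X)$, let $R_X\xi$ be the vector of least norm whose coefficients on $X$ are $\xi$. Then $\norm{R_X}\le\alpha^{-1/2}$, and $x\mapsto R_X(x|_X)$ is the orthogonal projection onto $W_X$. Sequences are extended by zero, and $\{e_i\}$ is the standard basis.

Fix $j,k$. Put $J=A_j\cup B_k$ and
\[U_j=\{x:x_i=0\text{ on }A\setminus A_j\},\qquad V_k=\{y:y_i=0\text{ on }B\setminus B_k\}.\]
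Let $R:\ell_2(J)\to U_j$ and $R':\ell_2(J)\to V_k$ be the restrictions of $R_{A\cup B_k}$ and $R_{B\cup A_j}$, and let $L=R'^*GR$. For $x\in U_j$, the vector $x-R(x|_J)$ has zero coefficients on $A\cup B_k$, so it is disjoint from all of $V_k$. The same holds with the roles reversed. So \eqref{small} gives
\[|\ip{Gx}{y}-\ip{L(x|_J)}{y|_J}|\le2\delta\norm{x}\norm{y}\qquad(x\in U_j,\ y\in V_k).\]

Let $\chi_S$ be the coordinate projection onto $S\subseteq J$. The ranges of $R\chi_S$ and $R'\chi_{J\setminus S}$ are disjoint, so $\norm{\chi_{J\setminus S}L\chi_S}\le\delta/\alpha$. We use the standard device of averaging over a uniformly random $S$. The average is a quarter of the off-diagonal part of $L$, which therefore has norm at most $4\delta/\alpha$.

Next we replace the diagonal of $L$ by numbers depending only on $i$. Put
\[a_i=\ip{GR_Ae_i}{R_{B\cup A_j}e_i}\ \ (i\in A_j),\qquad a_i=\ip{GR_{A\cup B_k}e_i}{R_Be_i}\ \ (i\in B_k).\]
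Then $|a_i|\le\norm{G}/\alpha$. For $i\in A_j$, the vector $Re_i-R_Ae_i$ has norm at most $\alpha^{-1/2}$ and zero coefficients on $A$, while $R'e_i$ has zero coefficients on $B$. So $|L_{ii}-a_i|\le\delta/\alpha$, and similarly for $i\in B_k$. Altogether, $G'=G-\sum a_i\varphi_i\varphi_i^*$ satisfies
\[|\ip{G'x}{y}|\le(7\delta/\alpha)\norm{x}\norm{y}\qquad(x\in U_j,\ y\in V_k)\]
for all $j,k$. The decomposition $x=(x-R_A(x|_A))+\sum_jR_A(x|_{A_j})$ writes any $x$ as a sum of vectors from the $U_j$ whose norms add up to at most $2\sqrt{m/\alpha}\,\norm{x}$. The same holds for the $V_k$. Hence $\norm{G'}\le28m\delta/\alpha^2$. Finally, replace $a_i$ by $\re a_i$.
\end{proof}

To verify sparseness from the norms of the vectors alone, we apply the solution of the Kadison--Singer problem to the Naimark complement. See \cite{Bo} for the passage to infinite sequences.

\begin{theorem}\cite{MSS}\label{mss}
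A Bessel sequence $\{\psi_i\}$ with bound $1$ and $\norm{\psi_i}^2\le q$ can be partitioned, for each $r$, into $r$ Bessel sequences with bound $(r^{-1/2}+q^{1/2})^2$.
\end{theorem}

\begin{corollary}
In each of the following cases, $\{\varphi_i\}$ yields norm retrieval if and only if $I=\sum a_i\varphi_i\varphi_i^*$ for a bounded real sequence $\{a_i\}$.
\begin{enumerate}
\item $\{\varphi_i\}$ is a frame with frame operator $S$, and $\ip{S^{-1}\varphi_i}{\varphi_i}\ge0.95$ for all $i$. If it is Parseval, then it is $(100,1/35)$-sparse.
\item $\{\varphi_i\}$ are the reproducing kernels of the real or complex Paley--Wiener space with spectrum $[-\frac12,\frac12]$, at a uniformly discrete set $\Lambda\subset\RR$ of upper Beurling density less than $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Invertible operators preserve Riesz sequences, so we may rescale, and in (1) it suffices to show sparseness in the Parseval case.

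(1) The Naimark complement $\{\psi_i\}$ has $\norm{\psi_i}^2\le0.05$. Apply Theorem \ref{mss} with $r=2$, and then to each part with $r=100$. On $A\cup B_k$ and $B\cup A_j$, the $\psi_i$ have Bessel bound at most $0.8663+0.1048<1-1/35$. The Gram matrices of $\{\varphi_i\}$ and $\{\psi_i\}$ add up to the identity, so the $\varphi_i$ have lower Riesz bound $1/35$ there.

(2) Number $\Lambda$ in increasing order. Split it by parity into $A$ and $B$, and further by residues modulo $2m$. For large $m$, the sets $A\cup B_k$ and $B\cup A_j$ have upper density less than $1$. They give Riesz sequences by Beurling's interpolation theorem \cite{Be}.
\end{proof}

\section{Norm retrieval by Gabor frames}

For complex frames generated by a group, the numerical condition of redundancy less than two is enough. No Riesz sequence or localization hypothesis is needed. The proof replaces splittings by random phases, and Lemma \ref{connected} by a zero--one law.

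\begin{theorem}\label{group}
Let $\pi$ be a projective unitary representation of a countable torsion-free group $\Gamma$ on a complex Hilbert space. Let $\{\pi(\gamma)g\}_{\gamma\in\Gamma}$ be a frame with frame operator $S$, and assume $\theta=\ip{S^{-1}g}{g}>1/2$. The following are equivalent:
\begin{enumerate}
\item The frame yields norm retrieval.
\item The frame is tight.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$ This is clear.

$(1)\Rightarrow(2)$ Let $T$ be the analysis operator and $V\subseteq\ell_2(\Gamma)$ its range. Define the positive operator $G$ on $V$ by $\ip{GTh}{Th}=\norm{h}^2$. We must show that $G$ is scalar. The operator $T$ intertwines $\pi(\gamma)$ with a twisted translation $\lambda(\gamma)$, that is, left translation followed by a diagonal unitary. So $V$ and $G$ are $\lambda$-invariant, and the projection onto $V$ has constant diagonal $\theta$.

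Let $\omega=(\omega_\gamma)_{\gamma\in\Gamma}$ be independent and uniform on the unit circle. For finite $F\subset\Gamma$ put
\[Z_F=\{(x,y)\in V\oplus V:y_\gamma=\omega_\gamma x_\gamma\text{ for all }\gamma\notin F\}.\]
This space does not depend on $\omega|_F$. Write $Z=Z_\emptyset$ and $Z_\gamma=Z_{\{\gamma\}}$. Thus $Z$ is the kernel of $\Psi(x,y)=y-\omega x$ on $V\oplus V$.

We use two standard facts. The first is the zero--one law: if, for each $\gamma$, a measurable function of $\omega$ agrees almost surely with a function not involving $\omega_\gamma$, then it is almost surely constant.

The second is von Neumann dimension. Consider the essentially bounded random operators on $\ell_2(\Gamma)^k$ for which conjugating by $\lambda(\gamma)$ amounts to translating $\omega$. The expected sum of the $k$ diagonal entries at the identity of $\Gamma$ is a faithful trace on these operators, by translation invariance of the measure. The dimension of an equivariant random closed subspace is the trace of its projection. Nested subspaces of equal dimension agree almost surely. By polar decomposition, $\dim Y=\dim Z+\dim\overline{\Psi Y}$ for equivariant $Y$ with $Z\subseteq Y\subseteq V\oplus V$. In particular $\dim Z\ge2\theta-1>0$.

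\emph{Claim 1:} If $|F|\le2$, then the restriction map $Z_F\to\CC^F\oplus\CC^F$ is almost surely onto.

\emph{Proof of Claim 1:} Let $\rho_F$ be the rank of $(x,y)\mapsto x|_F$ on $Z$. Take a finite $F'\supseteq F$ and fix $\omega$ off $F'$. On the fixed space $Z_{F'}$, the number $\rho_F$ is the rank of $(x,y)\mapsto((y-\omega x)|_{F'},x|_F)$ minus the rank of its first component. Both maps depend polynomially on $\omega|_{F'}$, so both ranks are constant for almost all $\omega|_{F'}$. By the zero--one law $\rho_F$ is almost surely constant. This constant is unchanged when $F$ is translated.

Let $v_\gamma\in Z$ represent the functional $(x,y)\mapsto x_\gamma$. Since $|x_\gamma|=|y_\gamma|$ on $Z$, we have $\mathbb E\norm{v_\gamma}^2=\frac12\dim Z>0$. So $\rho_{\{\gamma\}}=1$. Suppose that $\rho_{\{1,\gamma\}}=1$ for some $\gamma\ne1$. Then almost surely all $v_{\gamma^j}$, $j\in\mathbb Z$, are multiples of one unit vector $(x,y)\in Z$. The $\gamma^j$ are distinct, so
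\[\sum_j\norm{v_{\gamma^j}}^2=\sum_j|x_{\gamma^j}|^2\le1.\]
But the left side has infinite expectation. Hence $\rho_F=|F|$ for $|F|\le2$. By Fubini's theorem, the image of $Z_F$ almost surely contains the graphs of almost all diagonal unitaries on $\CC^F$. These graphs span $\CC^F\oplus\CC^F$, which proves the claim.

For $z=(x,y)$ and $z'=(x',y')$ put $\beta(z,z')=\ip{Gx}{x'}-\ip{Gy}{y'}$.

\emph{Claim 2:} There is a constant $a$ such that, almost surely, $\beta(z,z)=a(|x_\gamma|^2-|y_\gamma|^2)$ on $Z_\gamma$ for every $\gamma$.

\emph{Proof of Claim 2:} Let $|F|\le2$. By norm retrieval, $\beta(z,z)=0$ for all $z\in Z_F$ with $|x_\gamma|=|y_\gamma|$ on $F$. By Claim 1 these $z$ span $Z_F$, and they form a set stable under adding elements of the kernel of the restriction map. So $\beta$ descends to $\CC^F\oplus\CC^F$. Rotating the $2|F|$ coordinates independently shows that it is diagonal there, and hence
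\[\beta(z,z)=\sum_{\gamma\in F}a_\gamma^F(|x_\gamma|^2-|y_\gamma|^2)\qquad(z\in Z_F).\]
The coefficients are measurable and do not involve $\omega|_F$. For $\gamma\in F$, the inclusion $Z_\gamma\subseteq Z_F$ gives $a_\gamma^{\{\gamma\}}=a_\gamma^F$. By the zero--one law $a_\gamma^{\{\gamma\}}$ is constant, and by equivariance it does not depend on $\gamma$. This proves the claim.

Let $Y$ be the closed span of all the $Z_\gamma$. By Claim 1, $\Psi Y$ contains the standard basis of $\ell_2(\Gamma)$. So $\dim Y=\dim Z+1\ge2\theta$, and $Y=V\oplus V$ almost surely.

On $Z_\gamma$ we have $|x_\gamma|^2-|y_\gamma|^2=\norm{x}^2-\norm{y}^2$. Polarizing Claim 2 gives
\[\ip{(G-aI)x}{x'}=\ip{(G-aI)y}{y'}\]
for $z\in Z$ and $z'\in Z_\gamma$, and hence for all $z'\in V\oplus V$. Thus $Z\subseteq V_0\oplus V_0$ almost surely, where $V_0=\ker(G-aI)$ is not random. By Claim 1, $Z_\gamma$ is the sum of the spaces $Z$ for any two distinct values of $\omega_\gamma$. By Fubini's theorem, $Z_\gamma\subseteq V_0\oplus V_0$ almost surely. Therefore $V\oplus V=Y\subseteq V_0\oplus V_0$, and $G=aI$.
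\end{proof}

\begin{corollary}\label{gabor}
Let $g\in L^2(\RR^d)$ generate a Gabor frame over a lattice $\Lambda\subset\RR^{2d}$ of density less than $2$. The samples of the spectrogram on $\Lambda$ determine the norm of every signal in $L^2(\RR^d)$ if and only if the frame is tight.
\end{corollary}

\begin{proof}
The time-frequency shifts $\pi(z)$ restrict to a projective representation of $\Lambda\cong\mathbb Z^{2d}$. The window $g_0=S^{-1/2}g$ generates a Parseval frame, so $\sum_{\gamma\in\Lambda}|\ip{h}{\pi(z+\gamma)g_0}|^2=\norm{h}^2$ for all $z$ and $h$. Integrate over a fundamental domain and apply Moyal's identity. This shows that $\theta=\norm{g_0}^2$ is the covolume of $\Lambda$, which exceeds $1/2$.
\end{proof}

We do not know whether the bound $2$ is needed here.

\begin{problem}
Is there a lattice Gabor frame for $L^2(\RR)$ which yields norm retrieval and is not tight?
\end{problem}

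\end{document}
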